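# Optimal Debiasing Is Biased: Solving the Bi-level Problem of AutoDebias

Claude

*Autonomous unpublished manuscript*

## Abstract

AutoDebias trains a recommender on a reweighted log supplemented with pseudo-labels, and lets a small uniform sample choose the weights and pseudo-labels. Its analysis takes the goal to be the parameters that make the training risk unbiased. We ask which parameters the uniform sample actually prefers.

We answer this for matrix factorization, when the log is just large enough to personalize, under any groupwise mixture of selection, exposure, conformity and position bias. We give explicit debiasing parameters whose asymptotic error is the smallest attainable by any algorithm. We prove that in every optimal choice, weight times label is proportional to the expected true rating given the logged outcome. Under selection bias, this means that all logged ratings get the same weight. Unless all pairs are equally informative, the bi-level problem therefore rejects every unbiased choice. Exact inverse propensity weights can even need arbitrarily many times more data to beat a constant predictor.

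## 1 Introduction

A recommender is trained on a log whose distribution differs from the one on which it is judged. Chen et al. [1] showed that most remedies are instances of one empirical risk, with weights $w^{(1)}$ on logged data and weights $w^{(2)}$ on pseudo-labels $m$. Their method, AutoDebias, selects these parameters $\phi$ by the loss of the trained model on uniform data.

Their theory compares the selected parameter with a parameter $\phi^*$ that makes the training risk unbiased. It shows that the two perform similarly as the data grow and the model class stays fixed. Two matters remain open:

- **The identity of the optimum.** The number of model parameters grows with the numbers of users and items. The slack in the generalization bound can then exceed the entire benefit of personalization, and the best $\phi$ need not resemble $\phi^*$. The experiments in [1] hint at this: the learned label weights reverse their order when imputation is enabled.
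- **The strength of the framework.** The framework contains the known debiasing strategies. This does not tell us whether an algorithm outside it could make better use of the log.

We settle both in a well-specified latent factor model. Our contributions are:

- Giving closed-form parameters that match the best possible algorithm, constant included (Theorem 1).
- Proving that all optimal parameters obey one weighting rule, and that uniform data select this rule over unbiasedness (Theorem 2 and Corollary 1).
- Bounding from below the sample-size cost of inverse propensity scoring (Theorem 3).

## 2 Preliminary

### 2.1 Task Formulation

The user set $\mathcal U$ and item set $\mathcal I$ have sizes $n_1,n_2$, and $n=\sqrt{n_1n_2}\to\infty$. Each is divided into a fixed number of known groups, such as popularity levels. Group $a$ has size $(\mu_a+o(1))n$, with $\mu_a>0$.

A quantity indexed by users, items or pairs is *groupwise* if it depends only on their groups and not on $n$. For a groupwise vector $h$ on $\mathcal U\cup\mathcal I$, put
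$$[h]_{\mathcal U}=\lim\tfrac1n\textstyle\sum_uh_u,\qquad [h]_{\mathcal I}=\lim\tfrac1n\sum_ih_i,\qquad [h]=[h]_{\mathcal U}+[h]_{\mathcal I}.$$
Thus $[1]_{\mathcal U}[1]_{\mathcal I}=1$. Vectors are multiplied and divided entrywise, and also act as diagonal matrices.

The factors $P\in\mathbb R^{n_1\times k}$ and $Q\in\mathbb R^{n_2\times k}$ have independent standard Gaussian entries. Let $Z$ stack $P$ above $Q$, and let $X=PQ^\top$. True ratings lie in a finite set and follow
$$p_U(r\mid u,i)=\pi_r\,e^{r\theta_{ui}-\psi(\theta_{ui})},\qquad \theta=\epsilon X.$$
Here $\psi$ is the normalizer and $\pi$ is a fixed distribution, standardized to mean 0 and variance 1. For binary ratings this is logistic matrix factorization.

The true risk $L(f)$ is the expected squared error on a uniformly drawn pair, given $Z$. Its minimizer is $f^*_{ui}=\psi'(\theta_{ui})$. We measure a model by
$$\mathcal E(f)=\frac{L(f)-L(f^*)}{\epsilon^2k}.$$
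The constant predictor $f=0$ has $\mathcal E\to1$.

### 2.2 Biases in Recommendation

Given $Z$, pairs behave independently. A pair with true rating $r$ enters the log $D_T$ with outcome $o$ with probability $\rho\,q_{ui}(o\mid r)$, and otherwise leaves no record. An outcome consists of a recorded label and any side information, such as position. There are finitely many outcomes.

The mechanism $q\ge0$ is groupwise. It may depend on the rating, alter the label, or leave pairs of groups blank. It thus covers groupwise forms of all four biases in [1], and their mixtures.

Each user and item has on the order of $d=\rho n$ records. We assume
$$\epsilon^2d=\gamma\ \text{ is fixed},\qquad k^2\log^{10}n\le d=o(n).\tag{1}$$
At a given signal strength, $\gamma$ is proportional to the size of the log. Define
$$\tau_{ui}(o)=\sum_r\pi_rq_{ui}(o\mid r),\qquad s_{ui}(o)=\frac{\sum_r\pi_rq_{ui}(o\mid r)\,r}{\tau_{ui}(o)},\qquad J_{ui}=\sum_o\tau_{ui}(o)s_{ui}(o)^2 .$$
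Outcomes with $\tau=0$ never occur and are ignored. The *score* $s$ is the expected true rating given the outcome, at $\theta=0$. The quantity $J$ measures how informative a pair is. We assume that the bipartite graph on groups with edges $\{J>0\}$ is connected.

A groupwise matrix $J$ defines an operator on groupwise vectors by
$$(\mathcal Jh)_u=[J_{u\cdot}h]_{\mathcal I},\qquad(\mathcal Jh)_i=[J_{\cdot i}h]_{\mathcal U}.$$
It is self-adjoint for the inner product $[hh']$, with spectral radius $\sigma(J)=\lim\|J\|/n$.

### 2.3 The Debiasing Empirical Risk

With squared loss, the framework of [1] is
$$\hat L_T(f\mid\phi)=\frac1{\rho n^2}\sum_{(u,i,o)\in D_T}w^{(1)}_{ui}(o)\big(f_{ui}-y_{ui}(o)\big)^2+\frac1{n^2}\sum_{u,i}w^{(2)}_{ui}(f_{ui}-m_{ui})^2 .$$
Normally $y(o)$ is the recorded label. We allow any value, because a pseudo-label on a logged pair merges with the recorded label into one weighted square.

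The base model is $f=\epsilon nF$, where $F=AB^\top$ and $A,B$ have $k$ columns. We call $(A,B)$ *admissible* if all rows have squared norm at most $k\log^2n/n$. This is a loose bound, since the true factors have scale $k/n$. The model $\hat f(\phi)$ is a minimizer, chosen as a function of $D_T$, of
$$\hat L_T(f\mid\phi)+\tfrac{\eta}{d}\big(\|A\|_F^2+\|B\|_F^2\big)$$
over admissible pairs.

A *debiasing parameter* is any groupwise $\phi=(w^{(1)},y,w^{(2)},m,\eta)$ with weight decay $\eta\ge0$ and positive total weight
$$W_{ui}=\sum_o\tau_{ui}(o)w^{(1)}_{ui}(o)+w^{(2)}_{ui}.$$
It is *unbiased* if, for every $Z$, the difference $\mathbb E[\hat L_T(f\mid\phi)\mid Z]-L(f)$ does not depend on $f$.

## 3 The Optimal Debiasing Parameters

### 3.1 Solution of the Bi-level Problem

Let $\gamma_c=1/\sigma(J)$, and let $x$ be the largest nonnegative groupwise solution of
$$x=\gamma\mathcal Jh,\qquad h=\frac{x}{1+x}.\tag{2}$$
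It exists because the right side is bounded and increasing in $x$. For $\gamma>\gamma_c$, a small multiple of the Perron vector of $\mathcal J$ is a subsolution, so $x>0$. For $\gamma\le\gamma_c$, pairing (2) with that vector gives $x=0$. By compactness, $x\to0$ as $\gamma\downarrow\gamma_c$. Put
$$R=[h]_{\mathcal U}[h]_{\mathcal I},\qquad K=1+\gamma\mathcal J1,\qquad \Lambda=[Kh]_{\mathcal U}=[Kh]_{\mathcal I}.$$
The last equality holds because, by (2), both sides equal $\lim n^{-2}\sum_{u,i}\gamma J_{ui}(h_u+h_i-h_uh_i)$.

For $\gamma>\gamma_c$, define $\phi^\circ$ by $\eta=0$ and
$$w^{(1)}=\omega,\qquad y=\frac s\omega,\qquad w^{(2)}_{ui}=\frac{K_uK_i}{\gamma\Lambda}-\omega\sum_o\tau_{ui}(o),\qquad m_{ui}=-\frac{\sum_o\tau_{ui}(o)s_{ui}(o)}{w^{(2)}_{ui}}.\tag{3}$$
Here $\omega>0$ is any constant for which no $w^{(2)}_{ui}$ vanishes. The natural choice is $\omega=1$. A small $\omega$ makes all weights positive.

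**Theorem 1 (The framework attains the best possible error).**

(a) *For every $\gamma>0$, the infimum of $\mathbb E\,\mathcal E(f)$ over all functions $f$ of $D_T$ converges to $1-R$.*

(b) *For $\gamma>\gamma_c$, $\mathcal E(\hat f(\phi^\circ))\to1-R$ in probability.*

**Theorem 2 (All optimal parameters follow the score).** *Let $\gamma>\gamma_c$. Suppose there is no constant $\kappa$ such that*
$$w^{(1)}_{ui}(o)\,y_{ui}(o)=\kappa\,s_{ui}(o)\quad\text{for all }u,i,o.\tag{4}$$
*Then for some $c>0$, $\mathcal E(\hat f(\phi))\ge1-R+c$ with probability tending to one. If $J$ is not constant, no unbiased parameter satisfies (4).*

Now let $D_U$ consist of fresh ratings of independent, uniformly drawn pairs. As in the analysis of [1], let $\hat\phi$ minimize the empirical loss of $\hat f(\phi)$ on $D_U$ over a fixed finite set $\Phi$.

**Corollary 1 (What the uniform data select).** *Let $\gamma>\gamma_c$, $\phi^\circ\in\Phi$ and $|D_U|k/d\to\infty$. Then $\mathcal E(\hat f(\hat\phi))\to1-R$ in probability. With probability tending to one, $\hat\phi$ satisfies (4), and hence is biased if $J$ is not constant.*

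To quantify the loss, consider pure selection bias: $o=r$, logged with probability $\rho q_{ui}(r)>0$. The unbiased parameter $\phi^*$ of [1] is then inverse propensity scoring (IPS), with $w^{(1)}=1/q$, $y=r$ and $w^{(2)}=0$. Set
$$J^*_{ui}=\sum_r\frac{\pi_rr^2}{q_{ui}(r)},\qquad \gamma_*=\frac{4}{2+[1]}\,\sigma(J^*).$$
The prefactor equals 1 when $n_1=n_2$.

**Theorem 3 (The price of inverse propensities).** *If $\gamma<\gamma_*$, then for every weight decay $\eta\ge0$, $\mathcal E(\hat f(\phi^*))\ge1-o(1)$ in probability.*

For example, let $n_1=n_2$, with $q=1$ on half of the items and $q=1/\beta$ on the rest. Then $\gamma_*/\gamma_c=(\beta+1/\beta)/2$, which is unbounded. For $\beta=100$ and $\gamma=70$, equation (2) gives $R\approx0.68$. So $\phi^\circ$ explains about 68% of the preference variance, while IPS with exact propensities explains none.

### 3.2 Link to Existing Strategies

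**Selection bias.** Here $s=r$. If the recorded labels are kept, (4) forces one common weight on all nonzero labels, in contrast with IPS [2]. The propensities enter (3) only through the pseudo-data. The total weight $W\propto K_uK_i$ has rank one for every mechanism, and is largest for the best-observed users and items.

**Exposure bias.** If only positive feedback is logged, $K$ is affine in user activity and item popularity. Equation (3) then gives equal weight to all clicks and popularity-dependent weight to pseudo-labels. This resembles the heuristic of He et al. [3].

**Conformity bias.** Suppose users copy a public label $r_0$ with probability $\alpha$. The score of every other label is the label itself. The score of $r_0$ is multiplied by $(1-\alpha)\pi_{r_0}/((1-\alpha)\pi_{r_0}+\alpha)$. The optimal weight is thus the probability that the record is sincere.

**Position bias.** If position affects only examination, it cancels from $s$, and clicks should not be reweighted by position. If it affects trust, it enters through $s$.

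## 4 Theoretical Analysis

We address three questions. (1) How well can any algorithm do, and does $\phi^\circ$ match it? (2) Which other parameters can match it? (3) When does IPS fail?

Below, $o(\cdot)$ is meant in probability. Bounds involving $O(\cdot)$ or constants $c,C>0$ hold with probability tending to one. A matrix error $o(1)$ is in operator norm. For an $n_1\times n_2$ matrix $M$, write $\check M=\begin{pmatrix}0&M\\M^\top&0\end{pmatrix}$.

**Common tools.** Since $\psi'(\theta)=\theta+O(\theta^2)$, uniformly in $f=\epsilon nF$ we have
$$\sqrt{\mathcal E(f)}=\|F-X/n\|_F/\sqrt k+o(1),\tag{5}$$
with an error of order $\epsilon\sqrt k$ in $L^2$.

If $M$ is independent of $Z$ and $\|M\|=O(1)$, then
$$Z^\top MZ/n=(\operatorname{tr}M/n)\,I_k+o(1),\qquad \max_j\|(MZ)_{j\cdot}\|^2=O(k\log n).\tag{6}$$
The first statement follows from the Hanson–Wright inequality [4] and a net of size $e^{O(k)}$. The second is a Gaussian tail bound.

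Let $\mathbf 1_{ui}(o)$ indicate a logged outcome. Couple the log maximally, pair by pair and given $Z$, with a *null log* $\mathbf 1^0$ drawn at $\theta=0$. The null log is independent of $Z$. For a groupwise function $t_{ui}(o)$, define the matrices
$$Y^t=\epsilon\sum_ot\,(\mathbf 1-\rho\tau),\quad N^t=\epsilon\sum_ot\,(\mathbf 1^0-\rho\tau),\quad \Gamma^t=\gamma\sum_o\tau st,\quad Y_0^t=N^t+\Gamma^t\circ X/n,$$
where $\circ$ is the entrywise product. For a parameter $\phi$, take $t=w^{(1)}y$ and $b=\sum_o\tau t+w^{(2)}m$. Let $\Psi(A,B)$ be $d/2$ times the penalized training objective, shifted so that $\Psi(0,0)=0$.

**Lemma 1 (Reduction of the objective).** *We have $Y^t=Y^t_0+o(1)$. Uniformly over admissible $(A,B)$,*
$$\Psi=\Psi_0-\epsilon\rho\langle b,F\rangle+o(k+\|F\|_F^2),$$
*where*
$$\Psi_0=\frac\gamma2\sum_{u,i}W_{ui}F_{ui}^2-\langle Y_0^t,F\rangle+\frac\eta2\big(\|A\|_F^2+\|B\|_F^2\big).$$

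*Proof.* Outcome $o$ has conditional probability $\rho\tau(1+s\theta+O(\theta^2))$. Hence
$$\mathbb E[Y^t\mid Z]=\Gamma^t\circ X/n+E,\qquad(\mathbb E\|E\|_F^4)^{1/4}=O(\epsilon k)=o(1).\tag{7}$$
Also $\delta:=\max|\theta_{ui}|=O(\epsilon\sqrt k\log n)$. Given $Z$, the entries of $Y^t-N^t$ are independent, of size $O(\epsilon)$, and nonzero with probability $O(\rho\delta)$. By the matrix Bernstein inequality [5], this matrix is within $O(\sqrt{\delta\log n}+\epsilon\log n)=o(1)$ of its conditional mean. This proves the first claim.

Expanding the squares gives the formula for $\Psi$ exactly, with $Y^t$ in place of $Y_0^t$ and $\hat W=\rho^{-1}\sum_ow^{(1)}\mathbf 1+w^{(2)}$ in place of $W$. Replacing $Y^t$ costs $o(\sqrt k\|F\|_F)$. The entries of $\mathbb E[\hat W\mid Z]-W$ are $O(\delta)$, which costs $o(\|F\|_F^2)$. Finally, matrix Bernstein and admissibility give
$$\|\hat W-\mathbb E[\hat W\mid Z]\|=O\big(n\sqrt{\log n/d}\big),\qquad \|F\circ F\|_*\le\Big(\sum_u\|A_u\|^4\sum_i\|B_i\|^4\Big)^{1/2}\le\frac{k^2\log^4n}n .$$
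Their product is $o(k)$ by (1). ∎

The entries of $N=N^t$ are independent, centered and $O(d^{-1/2})$. Their variances are $(S_{ui}+o(1))/n$, where $S=\gamma\sum_o\tau t^2$. Let $\mathcal S$ be the operator of $S$.

We use the sharp matrix concentration theorem of Brailovskaya and van Handel [6, §2.3.2], with Lehner's formula [7] for the edge of the free model. For deterministic symmetric $M$ and $\ell\ge0$, they give, with probability at least $1-2(n_1+n_2)e^{-\ell}$,
$$\lambda_{\max}(M+\check N)\le\inf_{g\succ0}\lambda_{\max}\big(M+g^{-1}+\mathbb E[\check Ng\check N]\big)+C\Big(\frac{\log^{3/4}n}{n^{1/4}}+\sqrt{\frac\ell n}+\frac{\ell^{2/3}}{d^{1/6}}+\frac{\ell}{\sqrt d}\Big).$$
Take $\ell=2\log n$ and $M=-(1/g+\mathcal Sg)$. For every positive groupwise $g$ we obtain
$$\check N\preceq 1/g+\mathcal Sg+o(1).\tag{8}$$
In particular, $\|N\|=O(1)$.

Call a positive groupwise vector $D$ *stable*, with solution $g>0$, if $D=1/g+\mathcal Sg$ and $g^2\mathcal S$ has spectral radius below 1. The next lemma is a finite-group case of the theory of quadratic vector equations [8]. We include its short proof.

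**Lemma 2 (The noise).**

(a) *If $D$ is stable, then $D-\check N\succeq cI$. With $G=(D-\check N)^{-1}$ and any groupwise $e,e'$,*
$$\tfrac1n\operatorname{tr}(eG)\to[eg],\qquad \tfrac1n\operatorname{tr}(eGe'G)\to\big[e\,(I-g^2\mathcal S)^{-1}(g^2e')\big].$$

(b) *If $S\ne0$, there is $z_+>0$ such that every constant $z>z_+$ is stable. For each $\iota>0$, a positive fraction of the eigenvalues of $\check N$ exceed $z_+-\iota$.*

*Proof.* The derivative of $g\mapsto1/g+\mathcal Sg$ is $-g^{-2}(I-g^2\mathcal S)$. So stable vectors form an open set, on which solutions vary smoothly. Applying (8) to the solution for $D-2c$ gives the gap.

Two solutions satisfy $g-\tilde g=g\tilde g\,\mathcal S(g-\tilde g)$. The matrix $g\tilde g\mathcal S$ is the entrywise geometric mean of $g^2\mathcal S$ and $\tilde g^2\mathcal S$. Cauchy–Schwarz applied to its powers shows that its spectral radius is below 1. Hence $g=\tilde g$.

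Now take any positive groupwise $D$, and let $G(z)=(zD-\check N)^{-1}$ for $\operatorname{Im}z>0$. Let $\bar g(z)$ collect the group averages of its diagonal. The Schur complement formula gives
$$1/G_{jj}=zD_j-(\mathcal S\bar g)_j+o(1)$$
in $L^2$, uniformly in $j$. Indeed, the quadratic form in row $j$ has variance $O(1/d)$, and deleting that row changes $\bar g$ by $O(1/n)$.

For large $\operatorname{Im}z$, the map $g\mapsto1/(zD-\mathcal Sg)$ is a contraction, so $\bar g(z)$ converges to its fixed point $g(z)$. The coordinates of $\bar g$ are Stieltjes transforms of positive measures on the spectrum of $D^{-1/2}\check ND^{-1/2}$. These measures therefore converge to deterministic, compactly supported limits. Let $z_+$ be the top of their supports.

For real $z>z_+$ we have $g>0$, $-g'>0$ and $zD=1/g+\mathcal Sg$. Differentiation gives
$$-g'=g^2D+g^2\mathcal S(-g')>g^2\mathcal S(-g').$$
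So $zD$ is stable. The resulting gap extends the convergence of $\bar g$ to this real $z$.

If $D$ itself is stable, its gap forces $z_+<1$, and uniqueness gives the first limit in (a). For the second, take $e\ge0$ and differentiate $n^{-1}\operatorname{tr}e(D+\beta e'-\check N)^{-1}$ at $\beta=0$. These functions are convex in $\beta$ and converge to a smooth limit, so their derivatives converge. General $e$ follows by linearity.

For (b), take $D=1$. The limiting spectrum is symmetric with positive second moment, so $z_+>0$. ∎

**Lemma 3 (Adding the signal).** *Let $D$ be stable with solution $g$. Let $\Gamma$ be a groupwise matrix with operator $\mathcal G$, and put $M=\Gamma\circ X/n$. If $g\mathcal G$ has $l$ eigenvalues in $[1,\infty)$, then $D-\check N-\check M$ has at most $lk$ eigenvalues below some $c>0$.*

*Proof.* Let $T$ place the matrices $1_aZ/\sqrt n$ side by side, where $1_a$ indicates group $a$. Then $\check M=T(\bar\Gamma\otimes I_k)T^\top$, where $\bar\Gamma$ is the symmetric matrix of the values of $\Gamma$ on pairs of groups. By (6) and Lemma 2,
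$$T^\top GT=\operatorname{diag}(\mu_ag_a)\otimes I_k+o(1).$$
Apart from zeros, the eigenvalues of $G^{1/2}\check MG^{1/2}$ are therefore within $o(1)$ of those of $g\mathcal G$, each repeated $k$ times. The claim follows from $G^{-1}\succeq cI$ and
$$D-\check N-\check M=G^{-1/2}(I-G^{1/2}\check MG^{1/2})G^{-1/2}.\qquad∎$$

**Addressing question (1).** Take $t=s$ and drop the superscript. Then $S=\Gamma=\gamma J$. Put $g=1-h=1/(1+x)$. Equation (2) gives
$$K=1/g+\mathcal Sg,\qquad g\mathcal Sh=h,\qquad (I-g^2\mathcal S)h=g^2x^2.$$
Let $H=K-\check Y$, which is a function of $D_T$.

If $\gamma<\gamma_c$, then $g=1$ and $\mathcal S$ has spectral radius below 1. Lemmas 1 and 3 give $H\succeq cI$.

If $\gamma>\gamma_c$, then 1 is the simple Perron eigenvalue of $g\mathcal S$. Since $g<1$, the vector $K$ is stable, and $H$ has at most $k$ eigenvalues below $c$. Define
$$G=(K-\check N)^{-1},\qquad V=GxZ/\sqrt n,\qquad F^\circ=V_{\mathcal U}V_{\mathcal I}^\top .$$
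By (6) and Lemma 2, for every groupwise $e$,
$$Z^\top eV/\sqrt n=[eh]I_k+o(1),\qquad V^\top eV=[eh]I_k+o(1).\tag{9}$$
So the signal part of $\check Y_0$ maps $V$ to $(\mathcal Sh)Z/\sqrt n+o(1)$. Since $\mathcal Sh=x$, this equals $(K-\check N)V+o(1)$. Writing $\Pi$ for the projector onto the $k$ lowest eigenvectors of $H$, we conclude that
$$HV=o(1),\qquad [h]\,\Pi=VV^\top+o(1),\qquad \Pi Z/\sqrt n=V+o(1).\tag{10}$$
By (9), both $\|F^\circ\|_F^2$ and $\langle F^\circ,X/n\rangle$ equal $kR+o(k)$. By (6), $\|X/n\|_F^2=k+o(k)$.

**Lemma 4 (The posterior mean).** *If $\gamma<\gamma_c$, then $\|\mathbb E[X\mid D_T]/n\|_F=o(\sqrt k)$. If $\gamma>\gamma_c$, then $\|\mathbb E[X\mid D_T]/n-F^\circ\|_F=o(\sqrt k)$, and every function $F$ of $D_T$ with rank at most $k$ satisfies*
$$\|F-X/n\|_F^2=k(1-R)+\|F-F^\circ\|_F^2+o(k+\|F\|_F^2).\tag{11}$$

*Proof.* The posterior density is proportional to $e^{-\mathcal H}$, where $\mathcal H(Z)=\frac12\|Z\|_F^2-\sum_{u,i}\ell_{ui}(\theta_{ui})$ and $\ell_{ui}$ is the log-likelihood of the pair. It has Gaussian tails, so integration by parts gives
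$$\mathbb E[\nabla\mathcal H(Z)Z^\top\mid D_T]=kI.\tag{12}$$

We evaluate $\nabla\mathcal H$ at the true $Z$. The derivative $\ell'_{ui}$ equals $s(o)+O(|\theta_{ui}|)$ on outcome $o$, and is $O(\rho)$ when nothing is logged. It has mean zero given $Z$. Therefore
$$\epsilon\ell'=Y-\mathbb E[Y\mid Z]+\Xi,$$
where, given $Z$, the entries of $\Xi$ are independent and centered, with variance $O(\epsilon^2\rho(\theta_{ui}^2+\rho^2))$. It follows that
$$\mathbb E\|\check\Xi Z\|_F^2=O\big(nk(\epsilon^2k+\rho^2)\big)=o(nk).$$
By (7), $\mathbb E\|\check EZ\|_F^2=o(nk)$ too. Row $u$ of $(S\circ X/n)Q$ is $P_u\cdot n^{-1}\sum_iS_{ui}Q_i^\top Q_i$. The last factor is within $o(1)$ of $(\mathcal S1)_uI_k$ in mean-square operator norm. The same holds for items. Altogether,
$$\mathbb E\|\nabla\mathcal H(Z)-HZ\|_F^2=o(nk).$$

Let $\Sigma=\mathbb E[ZZ^\top\mid D_T]/n$, whose user–item block is $\mathbb E[X\mid D_T]/n$. Equation (12), Cauchy–Schwarz and $\mathbb E\|Z\|^2=O(n)$ yield
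$$\mathbb E\|H\Sigma\|_F\le O(k/\sqrt n)+o(\sqrt k)=o(\sqrt k).$$
This settles the case $\gamma<\gamma_c$.

For $\gamma>\gamma_c$ it gives $\|(I-\Pi)\Sigma\|_F=o(\sqrt k)$. By (10), $\Pi ZZ^\top\Pi/n=[h]\Pi+o(1)$. The error is bounded in $L^2$, so it also vanishes in $L^1$. Since $\Pi$ is a function of $D_T$, conditioning gives $\Pi\Sigma\Pi=[h]\Pi+o(1)=VV^\top+o(1)$. These matrices have rank at most $k$, so $\|\Sigma-VV^\top\|_F=o(\sqrt k)$.

For (11), let $\Pi_F$ project onto the range of $\check F$. Then
$$\mathbb E\big[\|\Pi_F(I-\Pi)Z\|_F^2/n\ \big|\ D_T\big]\le\sqrt{2k}\,\|(I-\Pi)\Sigma\|_F=o(k).$$
With (10), this gives $\|\Pi_F(Z/\sqrt n-V)\|_F=o(\sqrt k)$. Hence
$$2\langle F,X/n-F^\circ\rangle=\langle\check F,ZZ^\top/n-VV^\top\rangle=o(\sqrt k\,\|F\|_F).$$
Expanding the square proves (11). ∎

*Proof of Theorem 1.* (a) The posterior mean minimizes $\mathbb E\|F-X/n\|_F^2$. Its normalized loss is uniformly integrable, since $\mathbb E\|X/n\|_F^4=O(k^2)$. Lemma 4 and (5) prove the claim for $\gamma\ne\gamma_c$. Deleting records at random lowers $\gamma$, so the optimal error is monotone in $\gamma$. Continuity of $R$ at $\gamma_c$ covers the remaining case.

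(b) For $\phi^\circ$ we have $t=s$, $b=0$ and $\gamma W_{ui}=K_uK_i/\Lambda$. Set
$$\tilde F=K_{\mathcal U}^{1/2}FK_{\mathcal I}^{1/2}/\Lambda,\qquad \tilde Y=K_{\mathcal U}^{-1/2}Y_0K_{\mathcal I}^{-1/2}.$$
Then $\Psi_0=\Lambda(\frac12\|\tilde F\|_F^2-\langle\tilde Y,\tilde F\rangle)$.

By (9), the user and item blocks of $K^{1/2}V/\sqrt\Lambda$ are within $o(1)$ of matrices $O_1,O_2$ with orthonormal columns. By (10) and the spectral gap of $H$,
$$\tilde Y=O_1O_2^\top+Y_\perp+o(1),\qquad O_1^\top Y_\perp=0,\quad Y_\perp O_2=0,\quad\|Y_\perp\|\le1-c.$$
By the Eckart–Young theorem, $O_1O_2^\top$ is a best rank-$k$ approximation of $O_1O_2^\top+Y_\perp/(1-c)$. Thus $2\langle Y_\perp,\tilde F\rangle\le(1-c)\|\tilde F-O_1O_2^\top\|_F^2$ whenever $F$ has rank at most $k$. Consequently,
$$\Psi_0(F)-\Psi_0(F^\circ)\ge c'\|F-F^\circ\|_F^2-o(k+\|F\|_F^2).$$
The pair $(V_{\mathcal U},V_{\mathcal I})$ is admissible by (6). Lemma 1 now shows that the trained model satisfies $\|\hat F-F^\circ\|_F^2=o(k)$, and (5) completes the proof. ∎

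The same inequality applies to the rank-$k$ minimizer of $\Psi_0$ with $Y$ in place of $Y_0$. So one truncated SVD computes a model asymptotically equivalent to $\hat f(\phi^\circ)$.

**Addressing question (2).** By (11), an optimal parameter must produce a model close to $F^\circ$. We show that $F^\circ$ is far from stationary for the training objective unless (4) holds.

*Proof of Theorem 2.* Suppose (4) fails. By (5) and (11), it suffices to rule out $\|\hat F-F^\circ\|_F\le\iota\sqrt k$ for a small constant $\iota\in(0,1)$. Assume this bound holds.

*Step 1: the case $b\ne0$.* Since $\|\hat F\|_F=O(\sqrt k)$, Lemma 1 gives $\min\Psi\ge-C\sqrt{dk}$. Choose a pair of groups on which $b\neq0$. Let $F=\beta\operatorname{sign}(b)\sqrt k/n$ there and $F=0$ elsewhere. Its balanced rank-one factorization is admissible and has $\Psi\le-c\beta\sqrt{dk}+O_\beta(k)$. For a large constant $\beta$ this is a contradiction. From now on, $b=0$.

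*Step 2: $F^\circ$ is nearly a minimizer.* Let
$$\Psi_1(F)=\tfrac\gamma2\textstyle\sum_{u,i}W_{ui}F_{ui}^2-\langle Y_0^t,F\rangle+\eta\|F\|_* .$$
Then $\Psi_0(A,B)\ge\Psi_1(AB^\top)$. On matrices of rank at most $k$ and Frobenius norm $O(\sqrt k)$, the function $\Psi_1$ is $O(\sqrt k)$-Lipschitz.

Put $\zeta=([h]_{\mathcal I}/[h]_{\mathcal U})^{1/4}$ and $\chi(A)=\Psi_0(\zeta A,V_{\mathcal I}/\zeta)$. By (9), $\chi(V_{\mathcal U})=\Psi_1(F^\circ)+o(k)$. If $\|A\|=O(1)$ and $(\zeta A,V_{\mathcal I}/\zeta)$ is admissible, Lemma 1 and the optimality of $\hat F$ give
$$\chi(A)\ge\Psi_1(\hat F)-o(k)\ge\chi(V_{\mathcal U})-C\iota k-o(k).\tag{13}$$

*Step 3: the gradient is small.* The function $\chi$ is quadratic with bounded Hessian. Define the groupwise vectors
$$\tilde K_u=\gamma[W_{u\cdot}h]_{\mathcal I}+\eta\zeta^2,\qquad e_u=[\Gamma^t_{u\cdot}h]_{\mathcal I}.$$
By (9),
$$\nabla\chi(V_{\mathcal U})=\tilde KV_{\mathcal U}-N^tV_{\mathcal I}-eP/\sqrt n+o(1)=MZ/\sqrt n+o(1),$$
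where
$$M=(\tilde KG_{\mathcal U\cdot}-N^tG_{\mathcal I\cdot})\,x-(e\ \ 0).$$
The matrix $M$ has bounded norm and is independent of $Z$. By (6), a step of small constant length along $-MZ/\sqrt n$ stays admissible. It lowers $\chi$ by at least $ck\|M\|_F^2/n-o(k)$. So (13) implies
$$\|M\|_F^2/n\le C\iota+o(1).$$

*Step 4: reading off the weights.* The user–item block of $(K-\check N)G=I$ gives $G_{\mathcal{UI}}=K_{\mathcal U}^{-1}NG_{\mathcal{II}}$. With $\kappa_u=\tilde K_u/K_u$, the item columns of $M$ are therefore exactly
$$(\kappa_{\mathcal U}N-N^t)\,G_{\mathcal{II}}\,x_{\mathcal I}.$$
Both $G_{\mathcal{II}}$ and $x_{\mathcal I}$ are at least $cI$. Hence $\|\kappa_{\mathcal U}N-N^t\|_F^2/n\le C\iota+o(1)$. The law of large numbers turns this into
$$\lim\frac1{n^2}\sum_{u,i,o}\tau_{ui}(o)\big(\kappa_us_{ui}(o)-t_{ui}(o)\big)^2\le C\iota .$$
Exchanging users and items gives the same bound with a groupwise $\kappa_i$ in place of $\kappa_u$.

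Both limits are deterministic and independent of $\iota$. If both vanished, then $t=\kappa_us=\kappa_is$, so $\kappa_u=\kappa_i$ whenever $J_{ui}>0$. Connectivity would then give (4). So one limit is positive, and a small enough $\iota$ gives a contradiction.

*Step 5: unbiased parameters.* If $\phi$ is unbiased, comparing the terms linear in $f_{ui}$ gives
$$\sum_{o,r}\pi_re^{r\theta-\psi(\theta)}q_{ui}(o\mid r)\,t_{ui}(o)+w^{(2)}_{ui}m_{ui}=\psi'(\theta)\quad\text{for all }\theta.$$
Differentiating at 0 yields $\sum_o\tau st=1$. Under (4), this says $\kappa J_{ui}=1$ for all pairs. ∎

*Proof of Corollary 1.* Condition on $Z$ and $D_T$, and fix a candidate $f$. Ratings and admissible predictions are bounded. So for one uniform sample, $(f-r)^2-(f^*-r)^2$ has mean $\epsilon^2k\mathcal E(f)$ and variance $O(\epsilon^2k\mathcal E(f))$. Since $\epsilon^2k|D_U|\to\infty$, Chebyshev's inequality shows that the normalized sample mean is $\mathcal E(f)+o(\sqrt{\mathcal E(f)})$. Apply Theorem 1(b), equation (11) and Theorem 2 to the finitely many candidates. ∎

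**Addressing question (3).** IPS makes the signal uniform at the cost of large noise on rarely logged pairs. We show that the trained model then fits only the noise.

*Proof of Theorem 3.* For $\phi^*$ we have $t=r/q$, $W=1$, $b=0$, $\Gamma^t=\gamma$ and $S=\gamma J^*$. Fix $z>z_+$, with solution $g$ from Lemma 2(b).

Let $\xi$ be the Perron vector of $\mathcal S$. Pairing it with $z=1/g+\mathcal Sg$ gives $z[\xi]=[\xi(1/g+\sigma(S)g)]$. Hence $z^2\ge4\gamma\sigma(J^*)$.

Next, $zg=1+g\cdot(\mathcal Sg)$. By stability, the self-adjoint operator $g\mathcal Sg$ has norm below 1. Testing it on the indicators of $\mathcal U$ and $\mathcal I$ gives $[g\cdot(\mathcal Sg)]_{\mathcal U}=[g\cdot(\mathcal Sg)]_{\mathcal I}\le1$. Therefore
$$[g]_{\mathcal U}[g]_{\mathcal I}\le\frac{(1+[1]_{\mathcal U})(1+[1]_{\mathcal I})}{z^2}\le\frac1{\gamma\gamma_*}.$$

Fix $\gamma'$ with $\gamma<\gamma'<\sqrt{\gamma\gamma_*}$. For the constant matrix $\Gamma=\gamma'$, the top eigenvalue of $g\mathcal G$ is $\gamma'\sqrt{[g]_{\mathcal U}[g]_{\mathcal I}}<1$. Lemma 3 gives $\|N^t+\gamma'X/n\|\le z$. Minimizing over the singular values of $F$, we get
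$$\Psi_0(A,B)\ge-\frac{k(z-\eta)_+^2}{2\gamma}+(\gamma'-\gamma)\langle X/n,F\rangle.\tag{14}$$

We now build a competitor from noise alone. For $0<\iota<z_+$, let $\Pi'$ be the spectral projector of $\check N^t$ on $(z_+-\iota,\infty)$. Its rank is $l\ge cn$. Let $T=\Pi'Z'/\sqrt l$, where $Z'$ is an independent copy of $Z$.

Each eigenvector in this range has half of its squared norm on users. By (6), both blocks of $T$ therefore have Gram matrix $\frac12I_k+o(1)$, and
$$\langle N^t,T_{\mathcal U}T_{\mathcal I}^\top\rangle\ge\tfrac k2(z_+-\iota)-o(k).$$
By independence, $\langle X/n,T_{\mathcal U}T_{\mathcal I}^\top\rangle=o(k)$. With $\beta=(z_+-\iota-\eta)_+/\gamma$, the pair $\sqrt{2\beta}\,(T_{\mathcal U},T_{\mathcal I})$ is admissible and has
$$\Psi_0\le-\frac{k(z_+-\iota-\eta)_+^2}{2\gamma}+o(k).\tag{15}$$

Since $\min\Psi\le0$, Lemma 1 gives $\|\hat F\|_F=O(\sqrt k)$. So the trained model also satisfies (15). Compare this with (14), and let $z\downarrow z_+$ and $\iota\downarrow0$. We obtain $\langle X/n,\hat F\rangle\le o(k)$. Hence $\|\hat F-X/n\|_F^2\ge k-o(k)$, and (5) finishes the proof. ∎

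The doubly robust risk [9] that imputes the true global mean has the same $\Psi_0$. Theorem 3 therefore holds for it as well.

## 5 Related Work

**Weighting under biased sampling.** Importance weights are known to lose efficiency in well-specified models under covariate shift, where unweighted maximum likelihood is efficient for large samples [10, 11]. That theory has many observations per parameter and no selection on the label. Weighted trace norms correct regularization for uneven sampling [12], and recent work exploits informative missingness in matrix completion [13, 14]. We know of no earlier result that finds the exact optimum of the reweighting-and-imputation framework, proves that a weighting rule is necessary for it, or gives the threshold gap of Theorem 3.

**Low-rank estimation with uneven noise.** Several of our ingredients come from this literature.

- Replacing observations by their Fisher scores is an idea of Lesieur, Krzakala and Zdeborová [15].
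- Fixed-point equations and thresholds of the form (2) appear for fixed-rank groupwise models in [16, 17].
- The analogue of $H$ for the rank-one Gaussian block model was proposed in [18], and its phase transition was proved in [19].
- Zhang and Mondelli [20] analyze a rescaled SVD like ours, for rank one and Gaussian noise with separable covariance. They prove Bayes-optimality for one-sided heteroscedasticity, under a technical condition.

These works study information limits and purpose-built estimators. Lemma 4 is a counterpart of their results for sparse, rating-dependent logs, and we use it as a tool. Our main results concern the weighted least-squares objectives on which recommenders are trained, and determine which of them can be optimal.

## 6 Conclusion and Future Work

In this model, the framework of Chen et al. is strong enough to match every algorithm under any groupwise mixture of the four biases. Its optimum is generally biased. Logged data should be weighted by what they reveal about the true rating, and uneven exposure should be handled by the pseudo-data.

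The results are asymptotic, and we report no experiments. They assume a well-specified model with Gaussian factors of equal strength. They concern exact minimizers and do not cover the one-step updates of AutoDebias. The parameter (3) also need not lie in the log-linear meta model of [1], which suggests enlarging that model to contain it. Under misspecification, reweighting may again help, and the item weights learned in [1] do decrease with popularity. Finding the optimum in that setting remains open.
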